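# On generic convergence rates of SDP relaxations for convex semi-infinite polynomial programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error of the order-$t$ SDP relaxation of Guo and Sun for the problem
$$\min f(x)\quad\text{s.t.}\quad p(x,y)\ge0\ \ \forall y\in S,$$
where $x\in\mathbb R^m$, $S\subset\mathbb R^n$ is compact, and $p$ has degree at most $d$ in $y$. We assume that the data are s.o.s-convex in $x$, that the Slater condition holds and that the minimum is attained. If the description of $S$ is Archimedean and has independent active gradients, we prove that the error decays geometrically for generic data whenever $m\le2d$. This threshold is sharp for all $d,n\ge2$: on every simple polytope with its facet description, and for every $m\ge2d+1$, the error is at least $ct^{-4}$ on a nonempty open set of data. Thus the worst-case rate survives all small perturbations. We then use quaternionic determinants to show that corners are not needed. For even $d\ge4$, $n\ge d(d+1)/2$ and sufficiently large $m$, the same lower bound holds on an open set of data for every compact index set with interior points, including the ball. It holds for any description of that set, even when preorderings are used.

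## 1. Introduction

We consider the convex semi-infinite polynomial program
$$(\mathbf P)\qquad f^*:=\inf_{x\in\mathbf K}f(x),\qquad \mathbf K:=\{x\in\mathbb R^m\mid p(x,y)\ge0\ \ \forall y\in S\}.$$
Here $f\in\mathbb R[x]$, $p\in\mathbb R[x,y]$ and $\deg_yp\le d$. The index set
$$S:=\{y\in\mathbb R^n\mid g_1(y)\ge0,\dots,g_s(y)\ge0\}$$
is nonempty and compact.

Guo and Sun (2018) approximate $(\mathbf P)$ by semidefinite programs (SDPs) in which nonnegativity on $S$ is replaced by membership in the $t$-th quadratic module. For s.o.s-convex data, under the Slater and Archimedean conditions, they prove convergence as $t\to\infty$. They also prove exactness when $S$ is an interval. Their paper ends with a caution about genericity: the lower level polynomial $p(x,\cdot)$ is selected by an upper level optimization, so it need not be generic when the data are. We ask how far their convergence theorem can be improved for generic data.

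For ordinary polynomial optimization, which is a case of $(\mathbf P)$ with $m=1$, typical instances are much easier than the worst ones. Blomenhofer et al. (2026) announced, with Lean certificates, that the worst-case error has order $t^{-4}$ under the Archimedean condition and a constraint qualification. Their hard instances include the polynomial $(1-y_1^2)(1-y_2^2)$ of Baldi and Slot (2024). A generic perturbation destroys all such instances, since convergence is then finite (Nie, 2014). On the sphere, even the expected error for Gaussian data is polynomially smaller than $t^{-4}$ (Baldi, Kozhasov and Slot, 2026). For linear semi-infinite programs, Nie (2015) proved finite convergence under an assumption on the optimal polynomial, which holds if that polynomial is a generic boundary point of the cone of nonnegative polynomials. These results do not give the rate for generic *data* of $(\mathbf P)$.

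Call the description of $S$ *regular* if its quadratic module is Archimedean and the gradients of the active $g_j$ are linearly independent at every point of $S$. For solvable s.o.s-convex problems with a Slater point, we prove the following.

1. For regular descriptions and $m\le2d$, the generic error decays geometrically. With preorderings this holds for $m\le3d$ (Theorem 3.1). The optimal polynomial may have infinitely many zeros.

2. Let $d,n\ge2$, and let $S$ be a simple polytope with its facet description. For $m\ge2d+1$ the error is at least $ct^{-4}$ on an open set of data. For $d<m\le2d$ it is at least $c^t$ on an open set (Theorem 4.1). So for quadratic modules neither the threshold nor the geometric rate in item 1 can be improved.

3. Let $d\ge4$ be even and $n\ge d(d+1)/2$. For every $S$ with interior points and all large $m$, the error is at least $ct^{-4}$ on an open set of data, even with preorderings (Theorem 4.2). For instance, one may take the ball in $\mathbb R^{10}$, $d=4$ and $m\ge906$.

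For regular descriptions, the exponent $4$ is optimal by the upper bound of Blomenhofer et al. (2026). None of our three theorems depends on that announcement.

Several ingredients have precedents. Inequalities for derivatives of polynomials were used for degree lower bounds by Stengle (1996) and Baldi and Slot (2024). Restricting a certificate to a line in the boundary is in the spirit of Gouveia and Netzer (2011). Bach and Rudi (2023) obtain fast convergence by approximating non-polynomial sums of squares, and analytic sums of squares appear in Zhao and Gan (2026). For s.o.s kernels on the cube, see Gribling, de Klerk and Vera (2025). Our dimension count is of the kind used by Drusvyatskiy, Ioffe and Lewis (2016). The quartic quaternionic determinant is a known nonnegative form that is not a sum of squares (Ge and Tang, 2023; Ng and Saunderson, 2025). What matters here is a different property of its symmetric version: its partial derivatives generate the ideal of its real zeros.

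Section 2 collects background. Section 3 proves the upper bounds, and Section 4 constructs the examples.

## 2. Notation and Preliminaries

Let $d\ge1$, and let $V:=\mathbb R[y]_d$ be the space of polynomials of degree at most $d$, with a fixed norm. Let $\mathscr P\subset V$ be the cone of polynomials nonnegative on $S$. For $h\in\mathscr P$, put
$$Z(h):=\{y\in S\mid h(y)=0\},\qquad I(h):=\{v\in V\mid v=0\text{ on }Z(h)\}.$$
We assume that no $g_j$ is the zero polynomial and set $g_0:=1$. The Euclidean norm is $|\cdot|$, and $\mathsf T_k$ is the $k$-th Chebyshev polynomial. The letters $c,C$ denote positive constants, independent of $t$, whose values may change.

The $t$-th *quadratic module* $\mathcal Q_t$ consists of the sums $\sum_\gamma\gamma\sigma_\gamma$, where each $\sigma_\gamma$ is a sum of squares (s.o.s), $\deg(\gamma\sigma_\gamma)\le2t$, and the *weight* $\gamma$ runs over $g_0,\dots,g_s$. The $t$-th *preordering* $\mathcal T_t\supseteq\mathcal Q_t$ allows all products of distinct $g_j$ as weights. We write $\mathcal C$ for either $\mathcal Q$ or $\mathcal T$. The module is *Archimedean* if some $\mathcal Q_t$ contains $R-|y|^2$ for some $R>0$. In that case every polynomial positive on $S$ lies in some $\mathcal Q_t$ (Putinar, 1993).

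A polynomial is *s.o.s-convex* if its Hessian equals $M^TM$ for a polynomial matrix $M$. A *Slater point* is a point $u$ with $p(u,\cdot)>0$ on $S$.

Fix $r\ge1$ with $2r\ge\max\{\deg f,\deg_xp\}$. The relaxation of Guo and Sun for s.o.s-convex data is
$$f_t^{\mathcal C}:=\inf\left\{\mathscr L(f)\ \middle|\ \begin{array}{l}\mathscr L\in(\mathbb R[x]_{2r})^*,\ \ \mathscr L(1)=1,\\ \mathscr L(q^2)\ge0\ \ \forall q\in\mathbb R[x]_r,\ \ \mathscr L(p)\in\mathcal C_t\end{array}\right\},\tag{1}$$
where $\mathscr L$ acts on the variables $x$ and $\inf\emptyset=+\infty$.

Suppose that $f$ and all $-p(\cdot,y)$, $y\in S$, are s.o.s-convex. For feasible $\mathscr L$, the Jensen inequality of Lasserre (2009, Theorem 2.6) gives
$$\mathscr L(x):=(\mathscr L(x_1),\dots,\mathscr L(x_m))\in\mathbf K,\qquad f(\mathscr L(x))\le\mathscr L(f).\tag{2}$$
Hence the *error* $e_t^{\mathcal C}:=f_t^{\mathcal C}-f^*$ satisfies $e_t^{\mathcal Q}\ge e_t^{\mathcal T}\ge0$.

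**Lemma 2.1.** *Suppose that the module is Archimedean and that $(\mathbf P)$ has a Slater point $u$ and a minimizer $x^*$. There are $C$ and $t_0$ such that, for $t\ge t_0$ and $\varepsilon\ge0$,*
$$p(x^*,\cdot)+\varepsilon\in\mathcal C_t\quad\Longrightarrow\quad f_t^{\mathcal C}\le f^*+C\varepsilon.$$

*Proof.* Choose $\beta>0$ and $t_0$ with $p(u,\cdot)-\beta\in\mathcal Q_{t_0}$. Put $\delta:=\varepsilon/(\beta+\varepsilon)$ and $\mathscr L(q):=(1-\delta)q(x^*)+\delta q(u)$. Then
$$\mathscr L(p)=(1-\delta)(p(x^*,\cdot)+\varepsilon)+\delta(p(u,\cdot)-\beta)\in\mathcal C_t,$$
and $\mathscr L(f)=f^*+\delta(f(u)-f^*)$. $\square$

**Theorem 2.2** (Blomenhofer et al., 2026, Theorem 2.19). *If the description of $S$ is regular and $h\in\mathscr P$, then there is $C$ with $h+Ct^{-4}\in\mathcal Q_t$ for all large $t$.*

For regular descriptions, the error in the setting of Lemma 2.1 is therefore always $O(t^{-4})$. We also need three classical results.

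**Theorem 2.3** (Bochnak and Risler, 1975). *A nonnegative real analytic germ in at most two variables is a finite sum of squares of real analytic germs.*

**Theorem 2.4** (see Goodman and Wallach, 2009, Section 12.2). *The ideal of polynomials vanishing on the complex symmetric $d\times d$ matrices of rank at most $k$ is generated by the minors of size $k+1$.*

**Theorem 2.5** (Bernstein, Chebyshev). *Let $v$ be a polynomial map of degree at most $t$, $t\ge1$, from $\mathbb R^k$ to a Euclidean space, with $|v|\le1$ on $[-1,1]^k$. Then:*

1. *$|\partial^\alpha v(0)|\le C_\alpha t^{|\alpha|}$ for every multi-index $\alpha$;*
2. *$|v(y)|+|\partial_iv(y)|\le C_y^{\,t}$ for every $y\in\mathbb R^k$ and every $i$.*

The constants do not depend on the target space. Indeed, one applies the univariate inequalities, one variable at a time, to $\langle v,e\rangle$ for unit vectors $e$.

## 3. Geometric convergence for generic data

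Fix $f_0\in\mathbb R[x]$ and $p_0\in\mathbb R[x,y]$ with $\deg_yp_0\le d$. We perturb them to
$$f=f_0+a^Tx,\qquad p=p_0+b(y),\qquad(a,b)\in\mathbb R^m\times V.\tag{3}$$
This preserves convexity and s.o.s-convexity in $x$. A statement holds for *generic* $(a,b)$ if it holds outside the zero set of a nonzero polynomial.

**Theorem 3.1.** *Let the description of $S$ be regular, and let $f_0$ and all $-p_0(\cdot,y)$, $y\in S$, be s.o.s-convex. Suppose that either*

1. *$\mathcal C=\mathcal Q$ and $m\le2d$, or*
2. *$\mathcal C=\mathcal T$ and $m\le3d$.*

*For generic $(a,b)$, if $(\mathbf P)$ has a Slater point and a minimizer, then there is $\theta\in(0,1)$, depending on the problem, such that $e_t^{\mathcal C}\le\theta^t$ for all large $t$.*

We first bound the degeneracy of the zeros of the optimal polynomial. We then build certificates near these zeros and glue them.

### 3.1. Zeros of the optimal polynomial

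The description of $S$ is regular throughout this section. Let $h\in\mathscr P$, $z\in Z(h)$ and $A:=\{j\ge1\mid g_j(z)=0\}$. There are unique multipliers $\nu_j\ge0$ with $\nabla h(z)=\sum_{j\in A}\nu_j\nabla g_j(z)$. Put
$$A_+:=\{j\in A\mid\nu_j>0\},\qquad H:=\nabla^2\Big(h-\sum_{j\in A}\nu_jg_j\Big)(z),$$
$$E:=\{\nabla g_j(z)\mid j\in A\}^\perp,\qquad W:=\operatorname{span}\{\nabla g_j(z)\mid j\in A_+\}+HE.$$
We call $\kappa:=n-\dim W$ the *defect* of the zero $z$.

**Lemma 3.2.** *Let $k\ge0$ be an integer, $h\in\mathscr P$ and $z\in Z(h)$. If $\operatorname{codim}I(h)\le(k+1)d$, then $\{\nabla v(z)\mid v\in I(h)\}$ has dimension at least $n-k$.*

*Proof.* Assume $z=0$. Choose $Y\subseteq Z(h)\setminus\{0\}$ such that the evaluations at $Y\cup\{0\}$ form a basis of $I(h)^\perp$. Then $Y$ has fewer than $(k+1)d$ elements.

Remove groups of $k+1$ linearly independent vectors from $Y$ for as long as possible. At most $d-1$ groups are removed, and the remaining vectors span a space $U$ of dimension at most $k$. For the $i$-th group, choose an affine function $\ell_i$ that vanishes on it and has $\ell_i(0)=1$.

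If $\ell$ is a linear form vanishing on $U$, then $\ell\prod_i\ell_i$ lies in $V$ and vanishes on $Y\cup\{0\}$. So it lies in $I(h)$. Its gradient at $0$ is $\nabla\ell$. $\square$

**Proposition 3.3.** *Let $f_0$ and all $-p_0(\cdot,y)$, $y\in S$, be convex, and let $m\le(k+1)d$. For generic $(a,b)$, if $(\mathbf P)$ has a Slater point and $x^*$ is a minimizer, then every zero of $p(x^*,\cdot)$ in $S$ has defect at most $k$.*

*Proof.* The set of $h\in\mathscr P$ having a zero of defect greater than $k$ is semialgebraic. Choose such a zero $z(h)$ semialgebraically. Partition the set into finitely many semialgebraic $C^1$ manifolds, on each of which $z(h)$ and its multipliers are $C^1$, while $A$, $A_+$ and $\rho:=\operatorname{codim}I(h)$ are constant (van den Dries, 1998, Chapters 6 and 7).

Let $F$ be one of these manifolds. For $h\in F$ and $y\in Z(h)$, evaluation at $y$ attains its minimum over $F$ at $h$. Hence
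$$T_hF\subseteq I(h).\tag{4}$$

We claim that $\operatorname{codim}F>\min\{\rho,m\}$. Otherwise (4) gives $T_hF=I(h)$ and $\rho\le m$. Differentiate the identities
$$g_j(z(h))=0\quad(j\in A),\qquad\nabla h(z(h))=\sum_{j\in A_+}\nu_j(h)\nabla g_j(z(h))$$
in a direction $v\in I(h)$. We obtain $\dot z\in E$ and
$$\nabla v(z)=\sum_{j\in A_+}\dot\nu_j\nabla g_j(z)-H\dot z\in W.$$
Lemma 3.2 now gives $\dim W\ge n-k$, contrary to the choice of $z(h)$. This proves the claim.

Suppose that $(\mathbf P)$ has a Slater point and a minimizer $x^*$ with $h:=p(x^*,\cdot)\in F$. The KKT conditions (Hettich and Kortanek, 1993) provide a nonnegative combination $\mathscr H\in I(h)^\perp$ of evaluations at zeros of $h$ such that
$$a=\mathscr H(\nabla_xp_0(x^*,\cdot))-\nabla f_0(x^*),\qquad b=h-p_0(x^*,\cdot).$$

If $\operatorname{codim}F>m$, the possible $b$ lie in a semialgebraic set of dimension at most $\dim F+m<\dim V$. If $\operatorname{codim}F>\rho$, the triples $(x^*,h,\mathscr H)$ lie in a semialgebraic set of dimension $m+\dim F+\rho<m+\dim V$. In both cases $(a,b)$ lies in a proper algebraic subset that depends only on $F$. There are finitely many $F$, so the result follows. $\square$

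### 3.2. From local certificates to geometric convergence

A *local $\mathcal C$-certificate* for $h$ at $z$ is an identity $h=\sum_\gamma\gamma\sigma_\gamma$ with the weights of $\mathcal C$, in which each $\sigma_\gamma$ is a finite sum of squares of real analytic germs at $z$.

**Lemma 3.4.** *A polynomial $h\in\mathscr P$ has a local $\mathcal Q$-certificate at each zero of defect at most $1$. It has a local $\mathcal T$-certificate at each zero of defect at most $2$.*

*Proof.* Take analytic coordinates $(u,w)$ centered at the zero $z$, with $u_j=g_j$ for $j\in A$. Locally $S=\{u\ge0\}$, and $E$ is the space of $w$-directions. Write $u':=(u_j)_{j\in A\setminus A_+}$. Then
$$h=\tilde h(u',w)+\sum_{j\in A_+}u_j\vartheta_j,\qquad\vartheta_j(0)=\nu_j>0,$$
and each $\vartheta_j$ is the square of an analytic germ.

The germ $\tilde h$ is nonnegative for $u'\ge0$ and has a critical point at $0$. Its Hessian $\tilde H$ is the restriction of the form $H$ to $E_+:=\{\nabla g_j(z)\mid j\in A_+\}^\perp$. The form $\tilde H|_E$ is positive semidefinite; let $l$ be its rank.

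Let $\xi$ lie in the kernel of $\tilde H|_E$, and let $e$ be a coordinate direction of $u'$. Then $\tilde H(\lambda\xi+e,\lambda\xi+e)\ge0$ for all real $\lambda$, so $\tilde H(\xi,e)=0$. Thus the map $E\to E_+^*$ induced by $H$ also has rank $l$. It follows that $\dim W=|A_+|+l$, that is, $\kappa=\dim E_+-l$.

After a linear change of $w$, write $w=(w',w'')$ with $w''\in\mathbb R^l$ and $\tilde H$ positive definite in $w''$. Solve $\nabla_{w''}\tilde h=0$ analytically as $w''=\zeta(u',w')$. Taylor's formula gives
$$\tilde h=\phi(u',w')+(w''-\zeta)^TM(w''-\zeta),\qquad\phi:=\tilde h(u',w',\zeta),$$
where $M$ is analytic and positive definite. The last term is a sum of analytic squares by Cholesky factorization.

The germ $\phi$ has $\kappa\le2$ variables and is nonnegative for $u'\ge0$. Substitute $u_j=\tau_j^2$ and apply Theorem 2.3. Averaging the resulting squares over the sign changes of the $\tau_j$ gives
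$$\phi=\sum_{B\subseteq A\setminus A_+}\Big(\prod_{j\in B}u_j\Big)\sigma_B$$
with sums of analytic squares $\sigma_B$. Since $|A\setminus A_+|\le\kappa$, both assertions follow. $\square$

**Proposition 3.5.** *If $h\in\mathscr P$ has a local $\mathcal C$-certificate at every point of $Z(h)$, then there is $\theta\in(0,1)$ with $h+\theta^t\in\mathcal C_t$ for all large $t$.*

*Proof.* After scaling $y$, we may assume $1-y_i^2\in\mathcal Q_{t_0}$ for all $i$. Put $D:=[-1,1]^n$.

A local certificate exists at every $z\in\mathbb R^n$. If $h(z)>0$, then $h$ is a local square. If $g_j(z)<0$, write $h=(h-\lambda g_j)+\lambda g_j$ with $\lambda$ large.

Cover $[-2,2]^n$ by finitely many cubes $\|y-z_i\|_\infty<\delta_i$, with $\delta_i<1$, such that the series in the certificate at $z_i$ converge absolutely on the closed polydisc of radius $4\delta_i$. Truncate the series being squared at degree $l\ge1$. This gives $h_{i,l}\in\mathcal C_{l+O(1)}$ with
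$$|h-h_{i,l}|\le C2^{-l}\ \text{ if }\|y-z_i\|_\infty\le2\delta_i,\qquad|h-h_{i,l}|\le C^l\ \text{ on }D.\tag{5}$$

Partition $[-2,2]^n$ into measurable sets $D_i$ contained in the covering cubes. Define
$$K_k(y):=c_k\Big(1-\frac{|y|^2}{9n}\Big)^{2k},\qquad\chi_i(y):=\int_{D_i}K_k(y-z)\,dz.$$
Here $c_k=O(k^{n/2})$ makes the integral of $K_k$ over the ball $|y|\le3\sqrt n$ equal to $1$. Each $\chi_i$ is an s.o.s of degree at most $4k$.

For some $\beta>0$, we have $K_k(y)\le Ce^{-\beta k}$ when $\min_i\delta_i\le|y|\le3\sqrt n$. Therefore, on $D$,
$$0\le1-\sum_i\chi_i\le Ce^{-\beta k},\qquad\chi_i(y)\le Ce^{-\beta k}\ \text{ if }\|y-z_i\|_\infty>2\delta_i.\tag{6}$$
Let $k$ be a sufficiently large fixed multiple of $l$. By (5) and (6), the remainder $R_l:=h-\sum_i\chi_ih_{i,l}$ has degree $O(l)$ and satisfies $|R_l|\le C2^{-l}$ on $D$.

Expand $R_l$ in the basis $\mathsf T_\alpha:=\prod_i\mathsf T_{\alpha_i}(y_i)$. Each coefficient is at most $2^n\max_D|R_l|$ in absolute value, so the absolute values sum to $O(l^n2^{-l})$. Moreover,
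$$1\pm\mathsf T_\alpha=\tfrac12(1\pm\mathsf T_\alpha)^2+\tfrac12\sum_i\big(1-\mathsf T_{\alpha_i}(y_i)^2\big)\prod_{j<i}\mathsf T_{\alpha_j}(y_j)^2\in\mathcal Q_{|\alpha|+t_0},$$
because $1-\mathsf T_{\alpha_i}(y_i)^2$ is $1-y_i^2$ times a square. Hence $h+Cl^n2^{-l}\in\mathcal C_{O(l)}$. Taking $l$ proportional to $t$ finishes the proof. $\square$

*Proof of Theorem 3.1.* Apply Proposition 3.3 with $k=1$ in the first case and $k=2$ in the second. Then apply Lemma 3.4 and Proposition 3.5 to $p(x^*,\cdot)$, and conclude by Lemma 2.1. $\square$

**Remark 3.6.** (i) For data that are only convex, with $\mathbf K$ compact, Guo and Sun let $r$ grow and add to (1) a moment bound that every probability measure on $\mathbf K$ satisfies. The functional in Lemma 2.1 comes from such a measure. So, under the remaining hypotheses of Theorem 3.1, the value of that relaxation is at most $f^*+\theta^t$ for large $t$, uniformly in $r$.

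(ii) For $m\le d$, Proposition 3.3 gives defect $0$. This means strict complementarity and second order sufficiency, so Nie (2014, Theorem 1.1) applies and convergence is finite.

## 4. Open sets of slowly converging problems

Consider the finite-dimensional space of pairs
$$f\in\mathbb R[x]_2,\qquad p=p_0+x_1p_1+\dots+x_mp_m,\quad p_i\in V.$$
An *open family* is a nonempty open subset of this space on which $f$ is strictly convex and a Slater point exists. Its members are s.o.s-convex and solvable. The bounds below hold for all $t\ge1$ and all members of the family, with one constant $c>0$.

**Theorem 4.1.** *Let $n,d\ge2$. Let $S\subset\mathbb R^n$ be a simple $n$-dimensional polytope, described by one affine inequality for each facet.*

1. *For every $m\ge d+1$, there is an open family on which $e_t^{\mathcal Q}\ge c^t$.*
2. *For every $m\ge2d+1$, there is an open family on which $e_t^{\mathcal Q}\ge ct^{-4}$.*

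**Theorem 4.2.** *Let $d\ge4$ be even and $n\ge d(d+1)/2$. There is $m_0=m_0(n,d)<\binom{n+d}{d}$, with $m_0(10,4)\le906$, such that the following holds. For every compact basic semialgebraic set $S\subset\mathbb R^n$ with nonempty interior, every description of $S$ and every $m\ge m_0$, there is an open family on which*
$$e_t^{\mathcal Q}\ge e_t^{\mathcal T}\ge ct^{-4}.$$

The descriptions in Theorem 4.1 are regular; for the Archimedean property see Marshall (2008, Section 7.1). An open family contains all small perturbations (3) of each of its members. Hence the bound $m\le2d$ in Theorem 3.1 is sharp.

### 4.1. Two tools

The first tool forces the optimal polynomial into a prescribed manifold.

**Definition 4.3.** A $C^1$ submanifold $F\subseteq\mathscr P$ of codimension $\rho\ge1$ in $V$ is *stable at $h_0\in F$* if there are continuous maps $z_1,\dots,z_\rho:F\to S$ such that $h(z_i(h))=0$ for all $h\in F$, and the evaluations at the points $z_i(h_0)$ are linearly independent on $V$.

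**Proposition 4.4.** *Let $F$ be stable at $h_0$, of codimension $\rho$. For every $m\ge\rho$ there is an open family on which the minimizer satisfies $p(x^*,\cdot)\in F$ and*
$$e_t^{\mathcal C}\ge c\min\{1,\operatorname{dist}(F,\mathcal C_t\cap V)\}.$$
*If $m=\rho$, the same conclusions hold on a nonempty open set of problems with linear objective and a Slater point.*

*Proof.* Choose $v_1,\dots,v_\rho\in V$ with $v_i(z_j(h_0))=\delta_{ij}$. Adding $1-\sum_iv_i$ to $v_1$, we may assume $\sum_iv_i=1$. The argument for (4) shows that every element of $T_{h_0}F$ vanishes at the points $z_j(h_0)$. So the $v_i$ span a complement of $T_{h_0}F$.

Write $x=(x',x'')\in\mathbb R^\rho\times\mathbb R^{m-\rho}$ and put
$$\bar f:=\sum_{i\le\rho}x_i+|x''|^2,\qquad\bar p:=h_0+\sum_{i\le\rho}x_iv_i.$$
We treat all $(f,p)$ close to $(\bar f,\bar p)$ with $f$ convex. They have the Slater point $x'=(1,\dots,1)$, $x''=0$. They include an open family and, when $m=\rho$, an open set of linear problems.

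By the implicit function theorem, for small $x''$ and $p$ near $\bar p$ there is a continuous $\xi=\xi(x'',p)\in\mathbb R^\rho$ with $\xi(x'',\bar p)=0$ and
$$h:=p(\hat x,\cdot)\in F,\qquad\hat x:=(\xi,x'').$$
In particular $\hat x\in\mathbf K$. Let $N$ be the $\rho\times\rho$ matrix with entries $N_{ji}:=p_i(z_j(h))$. It is close to the identity, and $\nabla_{x'}f(\hat x)$ is close to $(1,\dots,1)$.

We can therefore choose $\eta>0$, and then a neighborhood of $(\bar f,\bar p)$, such that the following hold for $|x''|\le\eta$:

- $\|N^{-1}\|\le2$ in the $\ell_1$ operator norm;
- every entry of $\lambda:=N^{-T}\nabla_{x'}f(\hat x)$ is at least $1/2$;
- $\big|f(\hat x)-|x''|^2\big|\le\eta^2/4$.

Let $x\in\mathbf K$ with $|x''|\le\eta$. The entries of $N(x'-\xi)$ are the numbers $p(x,z_j(h))\ge0$. By convexity,
$$f(x)\ge f(\hat x)+\lambda^TN(x'-\xi)\ge f(\hat x)+\tfrac14\|x'-\xi\|_1.\tag{7}$$
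Since $\|p(x,\cdot)-h\|\le C\|x'-\xi\|_1$, this gives $f(x)-f^*\ge c\operatorname{dist}(p(x,\cdot),F)$.

Suppose $m>\rho$. By (7), feasible points with $|x''|=\eta$ have $f\ge3\eta^2/4$. The feasible point $\hat x$ with $x''=0$ has $f\le\eta^2/4$. By convexity, all feasible points with $|x''|\ge\eta$ have $f\ge3\eta^2/4\ge f^*+\eta^2/2$.

Thus the minimum is attained, and only at points of the form $\hat x$. Moreover,
$$f(x)-f^*\ge c\min\{1,\operatorname{dist}(p(x,\cdot),F)\}\qquad\forall x\in\mathbf K.$$
For $\mathscr L$ feasible in (1), apply this to $x=\mathscr L(x)$. As $p$ is affine in $x$, we have $p(x,\cdot)=\mathscr L(p)\in\mathcal C_t\cap V$. The result follows from (2). $\square$

The second tool bounds such distances from below, uniformly over a family of polynomials.

**Lemma 4.5.** *Fix $k,B\ge1$, and let $t\ge1$ be an integer and $0\le\eta\le1$. Let $\phi,e$ and at most $B$ weights $\gamma_j$ be polynomials of degree at most $B$ in $u\in\mathbb R^k$. Assume that $\phi$ has no terms of degree below $4$ and that, on $[-1,1]^k$,*
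$$B^{-1}\le\gamma_j\le B,\qquad|\phi|\le B,\qquad|e|\le\eta t^{-4}.$$
*Suppose that $\phi+e=\sum_j\gamma_j|v_j|^2$ for polynomial vectors $v_j$ of degree at most $Bt$.*

1. *The quartic part $\phi_4$ of $\phi$ is within $C\eta^{1/4}$ of a sum of squares of quadratic forms, where $C$ depends only on $k$ and $B$.*
2. *Suppose also that $k=2$, that the $\gamma_j$ are even in each variable, and that no $v_j$ contains a monomial odd in both variables. Then these quadratic forms can be chosen without a $u_1u_2$ term.*

*Proof.* Put
$$\omega(u):=\prod_{i=1}^k\left(\frac{\mathsf T_{2t+1}(u_i)}{(2t+1)u_i}\right)^2.$$
This polynomial is even in each variable, and $\omega(0)=1$. Since $|\mathsf T_{2t+1}(\sin\vartheta)|=|\sin(2t+1)\vartheta|$, it satisfies
$$0\le\omega\le\min\{1,(t\|u\|_\infty)^{-2}\}$$
on the cube. Also $|\phi|\le C\|u\|_\infty^4$ there. Hence $|\omega v_j|\le Ct^{-2}$ on the cube.

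Let $w(u)$ be the analytic vector obtained by concatenating the vectors $t^2(\sqrt{\gamma_j}\,\omega v_j)(u/t)$. By Theorem 2.5(1), its homogeneous parts $w_0,\dots,w_4$ are bounded by $C$ on the unit sphere. The Taylor coefficients of $\omega(u/t)^2$ up to degree $4$ are bounded for the same reason. Now
$$|w(u)|^2=\omega(u/t)^2\,t^4(\phi+e)(u/t).$$
Up to degree $4$, the right side is $\phi_4$ plus a polynomial with coefficients $O(\eta)$. Comparing degrees $0$, $2$ and $4$ on the unit sphere gives
$$|w_0|^2=O(\eta),\qquad|w_1|^2+2\langle w_0,w_2\rangle=O(\eta),$$
$$|w_2|^2+2\langle w_1,w_3\rangle+2\langle w_0,w_4\rangle=\phi_4+O(\eta).$$
So $|w_0|=O(\eta^{1/2})$, $|w_1|=O(\eta^{1/4})$ and $\phi_4=|w_2|^2+O(\eta^{1/4})$. This proves the first assertion.

For the second, $\sqrt{\gamma_j}\,\omega$ is even in each variable, so $w$ contains no monomial odd in both variables. $\square$

### 4.2. Polytopes

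*Proof of Theorem 4.1.* Choose affine coordinates at a vertex so that $g_j=y_j$ for $1\le j\le n$ and $g_j(0)>0$ for $j>n$. Each positive coordinate axis then contains an edge of $S$.

**Part 1.** The polynomials in $V$ vanishing on the $y_1$-axis form a subspace of codimension $d+1$. Fix $R>\max_Sy_1$, and let $F$ be a small ball in this subspace around
$$h_0:=(R-y_1)(y_2+\dots+y_n).$$
Each $h\in F$ can be written as $\sum_{j\ge2}y_jh_j$ with every $h_j$ close to $R-y_1$. So $F\subseteq\mathscr P$. Any $d+1$ distinct points of the edge on the $y_1$-axis show that $F$ is stable. Put $y^\circ:=(R+1,0,\dots,0)$. We may assume $\partial_2h(y^\circ)\le-1/2$ for all $h\in F$.

Let $h\in F$ and $q=\sum_{j=0}^sg_j|v_j|^2\in\mathcal Q_t\cap V$, with $\varepsilon:=\|q-h\|\le1$. The $v_j$ are uniformly bounded on a fixed cube in the interior of $S$. Theorem 2.5(2) gives
$$|v_j(y^\circ)|+|\partial_2v_j(y^\circ)|\le C^t.$$

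On a fixed closed segment in the relative interior of the edge, $q\le C\varepsilon$, and $g_j\ge c$ for $j\notin\{2,\dots,n\}$. For these $j$, Theorem 2.5(2) applied on the axis gives $|v_j(y^\circ)|\le C^t\sqrt\varepsilon$.

For $2\le j\le n$, the derivative $\partial_2(y_j|v_j|^2)$ is nonnegative at $y^\circ$. Therefore
$$-C^t\sqrt\varepsilon\le\partial_2q(y^\circ)\le-\tfrac12+C\varepsilon.$$
So $\varepsilon\ge c^t$, and Proposition 4.4 applies.

**Part 2.** The polynomials in $V$ vanishing on the $y_1$-axis and the $y_2$-axis form a subspace of codimension $2d+1$. Let $F$ be a small ball in it around
$$h_0:=y_1y_2+y_3+\dots+y_n.$$
Each $h\in F$ can be written as $y_1y_2h_{12}+\sum_{j\ge3}y_jh_j$ with $h_{12}$ and all $h_j$ close to $1$. So $F\subseteq\mathscr P$. The vertex and $d$ further points on each of the two edges show that $F$ is stable.

Let $h\in F$, $q\in\mathcal Q_t\cap V$ and $\varepsilon:=\|q-h\|$. For a small fixed $\delta>0$, substitute
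$$y=(\delta u_1^2,\delta u_2^2,0,\dots,0)$$
in a representation of $q$. The terms with weights $g_3,\dots,g_n$ vanish. We absorb $g_1=\delta u_1^2$ and $g_2=\delta u_2^2$ into the squares. The remaining weights are even in each variable and positive on $[-1,1]^2$.

Let $\phi$ and $e$ be the images of $h$ and $q-h$, and put $\eta:=C\varepsilon t^4$. Either $\eta>1$, or both parts of Lemma 4.5 apply, with
$$\phi_4=\delta^2h_{12}(0)u_1^2u_2^2.$$
In a sum of squares of linear combinations of $u_1^2$ and $u_2^2$, the coefficient of $u_1^2u_2^2$ is at most the sum of the coefficients of $u_1^4$ and $u_2^4$. Hence $\delta^2h_{12}(0)\le C\eta^{1/4}$. In either case $\varepsilon\ge ct^{-4}$, and Proposition 4.4 applies. $\square$

**Example 4.6.** Describe $S=[0,1]^2$ by its four affine inequalities, and consider
$$\begin{aligned}\min\ \ &5x_1+\tfrac32(x_2+x_4)+\tfrac54(x_3+x_5)\\ \text{s.t.}\ \ &y_1y_2+x_1+x_2y_1+x_3y_1^2+x_4y_2+x_5y_2^2\ge0\quad\forall y\in S.\end{aligned}$$
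Up to a linear change of $x$, this is the pair $(\bar f,\bar p)$ for the points $(0,0)$, $(\frac12,0)$, $(1,0)$, $(0,\frac12)$, $(0,1)$. So every sufficiently close linear problem with $d=2$ has error at least $ct^{-4}$. With at most four decision variables, Theorem 3.1 excludes such an open set.

### 4.3. Index sets with interior points

The preceding examples use edges and corners. To dispense with them, we need a nonnegative polynomial that is not locally a sum of squares and whose affine transforms form a stable manifold.

Let $d$ be even, and let $J$ be the $d\times d$ block diagonal matrix with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The map $X\mapsto J\bar XJ^T$ is a conjugate-linear involution of the complex symmetric matrices. Its fixed space
$$\mathbb M_d:=\{X\in\mathbb C^{d\times d}\mid X^T=X,\ XJ=J\bar X\}$$
is therefore a real form of that space, of dimension $d(d+1)/2$. Let $\Delta_d$ be the restriction of the determinant to $\mathbb M_d$. It is nonzero, since $\mathbb M_d$ contains the identity.

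**Lemma 4.7.**

1. *$\Delta_d$ is real and nonnegative.*
2. *The ideal of real polynomials vanishing on the real zeros of $\Delta_d$ is generated by the partial derivatives of $\Delta_d$.*
3. *$\Delta_4$ is not a sum of squares.*

*Proof.* The conjugate-linear map $v\mapsto J\bar v$ commutes with every $X\in\mathbb M_d$, and its square is $-1$. So the nonreal eigenvalues of $X$ occur in conjugate pairs with equal multiplicities, and each real eigenvalue has even multiplicity. This proves the first assertion. It also follows that the partial derivatives vanish at every real zero.

Let $Y$ be the set of complex symmetric matrices of rank at most $d-2$. A complex quadratic form of rank at most $2$ is a product of two linear forms. Hence $Y$ is the image of the map
$$(\alpha_j,\beta_j)_{j<d/2}\longmapsto\sqrt{-1}\sum_{j<d/2}(\alpha_j\beta_j^T+\beta_j\alpha_j^T),\qquad\alpha_j,\beta_j\in\mathbb C^d.\tag{8}$$
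If $\beta_j=J\bar\alpha_j$ for all $j$, then $J\bar\beta_j=-\alpha_j$, and the image lies in $\mathbb M_d$. It is then a real zero of $\Delta_d$.

A polynomial in $(\alpha,\beta)$ that vanishes whenever $\beta=J\bar\alpha$ is identically zero. So a polynomial vanishing on the real zeros of $\Delta_d$ vanishes, after complexification, on $Y$. By Theorem 2.4 it lies in the ideal generated by the entries of the adjugate matrix $\operatorname{adj}X$.

The adjugate is symmetric, and the differential of the determinant is $X'\mapsto\operatorname{tr}(\operatorname{adj}(X)X')$. So these entries span the same complex space as the partial derivatives of $\Delta_d$. Taking real parts proves the second assertion.

For $d=4$ the generators are cubic, so no nonzero quadratic form vanishes on the real zeros of $\Delta_4$. This proves the third assertion. $\square$

*Proof of Theorem 4.2.* As $S$ has interior points, all $g_j$ are positive at some point. After translating and scaling, they are positive on the ball $|y|\le2$. Identify $\mathbb R^n$ with $\mathbb M_d\times\mathbb R^{n-d(d+1)/2}$. Regard $\Delta:=\Delta_d$ as an element of $V$, with real zero set $Z\subset\mathbb R^n$.

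Let $I$ be the space of polynomials in $V$ vanishing on $Z$. Expanding in the extra variables and using Lemma 4.7(2), we get
$$I=\{\xi^T\nabla\Delta\mid\xi:\mathbb R^n\to\mathbb R^n\text{ affine}\}.\tag{9}$$
Put $m_0:=\operatorname{codim}I$. Since $Z$ is a cone, a polynomial vanishing on its intersection with the unit ball vanishes on $Z$. So there are points $z_1,\dots,z_{m_0}\in Z$ in the unit ball whose evaluations are linearly independent.

Choose a space $\Xi$ of affine maps that $\xi\mapsto\xi^T\nabla\Delta$ sends isomorphically onto $I$. This linear map is the differential at $0$ of $\xi\mapsto\Delta\circ(\mathrm{id}+\xi)$. Hence
$$F:=\{\Delta\circ(\mathrm{id}+\xi)\mid\xi\in\Xi\text{ small}\}\subseteq\mathscr P$$
is an embedded submanifold of codimension $m_0$. The zeros $(\mathrm{id}+\xi)^{-1}(z_i)\in S$ show that $F$ is stable at $\Delta$.

Let $h=\Delta\circ(\mathrm{id}+\xi)\in F$, $q\in\mathcal T_t\cap V$ and $\varepsilon:=\|q-h\|$. For $u\in\mathbb M_4\cong\mathbb R^{10}$, substitute
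$$y=(\mathrm{id}+\xi)^{-1}\big(\delta(u\oplus\mathrm{Id}_{d-4}),\,0\big).$$
For a small fixed $\delta>0$, this maps $[-1,1]^{10}$ into the ball $|y|\le2$. All weights of the preordering are then bounded above and below by positive constants independent of $\xi$, and $h$ becomes $\delta^d\Delta_4(u)$.

Put $\eta:=C\varepsilon t^4$. By Lemma 4.5(1), either $\eta>1$, or $\delta^d\Delta_4$ is within $C\eta^{1/4}$ of the cone of s.o.s quartic forms. That cone is closed, and it does not contain $\Delta_4$ by Lemma 4.7(3). Thus $\varepsilon\ge ct^{-4}$, and Proposition 4.4 applies.

It remains to bound $m_0$. Since $I\ne0$, we have $m_0<\dim V$. For $(n,d)=(10,4)$, the map (8) embeds the forms of degree $j$, modulo those vanishing on $Y$, into the polynomials of bidegree $(j,j)$ on $\mathbb C^4\times\mathbb C^4$ that are symmetric in the two factors. For $j=0,\dots,4$ these spaces have dimensions $1,10,55,210,630$, which sum to $906$. $\square$

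### 4.4. More discussions

The lower bounds also hold for the Lagrange dual of (1), which is the other SDP of Guo and Sun, whenever (1) is feasible. Indeed, $f$ is coercive on an open family, and $\mathcal C_t$ is closed because $S$ has interior points (Marshall, 2008, Section 4.1). So there is no duality gap (Rockafellar, 1970, Theorem 30.4).

The examples bear on the exchange method of Wang and Guo (2014), which tests feasibility of $x$ by Lasserre relaxations of $\min_Sp(x,\cdot)$. On the families of Theorem 4.1(2) and Theorem 4.2, the optimal polynomial lies in $F$. The order-$t$ test at the true minimizer therefore returns a value at most $-ct^{-4}$, although that point is feasible.

They also contrast with the average-case analysis of Baldi, Kozhasov and Slot (2026). Under any probability law that gives one of these two families positive mass, the error is at least $ct^{-4}$ with probability bounded away from zero.

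Two questions remain open. We do not know the exact threshold for generic geometric convergence with preorderings; Theorem 3.1 shows only that it is at least $3d$. We also do not know whether a polynomial lower bound can hold on an open family when $S$ is a ball of dimension $3\le n\le9$.
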